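# Minimum-Cost Matchings of Every Size in General Graphs, in Truly Subcubic Time for Polynomially Bounded Integer Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a graph with costs on its $m$ edges, we want a minimum-cost matching of each of the sizes $1,2,\dots,s$. The Hungarian Method finds these matchings in bipartite graphs, and Edmonds' method finds them in general graphs. Both take cubic time on dense inputs. Weight scaling is faster for a single size, but, as Ramshaw and Tarjan observed of their algorithm, it does not produce the smaller sizes along the way.

We give a deterministic algorithm that finds all of these matchings in an arbitrary graph in time $O(m\log m+s^{3-\delta}+s^{2.6}\log C)$. Here the costs are integers of magnitude at most $C$, arithmetic on them takes unit time, and $\delta>0$ is a very small absolute constant. The algorithm runs many searches of Edmonds' method side by side and lets them share thin matrix products of the kind recently introduced by Alman and Vassilevska Williams. The main new ingredient is a way to handle nested blossoms with few nearest-neighbor operations.

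For polynomially bounded integer costs on $n$ vertices, the same method maintains an exact maximum-weight matching in amortized time $O(n^{2-\delta})$ over a sequence of at least $n$ vertex updates known in advance. It also finds all distances in an undirected graph with negative edges but no negative cycle in time $O(n^{3-\delta})$.

# Chapter 1. Introduction

Let $G=(V;E)$ be a simple undirected graph, not necessarily bipartite, with $n$ vertices, $m$ edges and no isolated vertices. Each edge has an integer cost $c(u,v)$ of magnitude at most $C$, where $C\ge2$. The *size* of a matching is its number of edges, and $\nu(G)$ is the largest size that occurs. A matching is *min-cost* if no matching of the same size is cheaper.

An addition, subtraction, halving or comparison of costs and prices counts as one step. The notation $\tilde O$ hides factors that are polylogarithmic in the dimensions of the problem and independent of $C$.

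## 1.1 Three matching problems

**Imperfect (Imp).** Given a target $t$, find a min-cost matching of size $\min(t,\nu(G))$.

**Incremental (Inc).** Report min-cost matchings of sizes $1,2,\dots,\nu(G)$, in that order. We measure the time that elapses before the matching of size $s$ appears.

**Prefix (Pre).** Given a complete graph on the vertices $1,\dots,n$, find a min-cost perfect matching on $\{1,\dots,2i\}$ for every $i\le n/2$.

The first two are the problems **ImpA** and **IncA** of Ramshaw and Tarjan [18], without the requirement that $G$ be bipartite. The third is the form in which we solve the second.

## 1.2 Known algorithms

In bipartite graphs, the Hungarian Method solves **Inc** in time $O(ms+s^2\log r)$, where $r$ is the size of the smaller part. The weight-scaling algorithm *FlowAssign* solves **Imp** in time $O(m\sqrt s\log(sC))$. Both bounds are from [18]. For polynomially bounded costs, bipartite **Imp** can now be solved in time $m^{1+o(1)}$ [4]. The algorithms designed for the whole sequence of sizes still take cubic time in the worst case [16, 19].

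In general graphs, Edmonds' method [8] solves **Inc** in time $O(s(m+n\log n))$ when implemented as by Gabow [12]. Scaling finds one min-cost perfect matching in time $\tilde O(m\sqrt n\log C)$ [13, 7]. Using that once per size is slower than Edmonds' method. Algebraic algorithms [6] are fast when $C$ is small, but their time grows linearly with $C$.

There is a reason for the gap between one size and all sizes. Appendix A shows that **Inc**, even in bipartite graphs, is at least as hard as finding a minimum-weight triangle. A truly subcubic algorithm for it therefore gives one for all-pairs shortest paths [22]. No such algorithm was known until 2026, when Alman and Vassilevska Williams found one [2].

Their theorem removes the obstacle, but it does not solve **Inc**. Each augmenting path lies in a residual graph determined by the earlier paths, and in a general graph it must also respect a changing family of blossoms.

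## 1.3 Results

Throughout, $\delta>0$ denotes one absolute constant, and all algorithms are deterministic.

**Theorem 1-1.** *In any graph with integer costs of magnitude at most $C$, problem **Inc** can be solved so that, for every $s\le\nu(G)$, the first $s$ matchings are reported within time*
$$O(m\log m+s^{3-\delta}+s^{2.6}\log C).$$

The matchings are exact and are written out in full. The bound is truly subcubic when $C$ is polynomially bounded, and indeed whenever $\log C\le s^{0.39}$.

**Theorem 1-2.** *For integer costs or weights of magnitude at most $C$, put $F:=n^{2-\delta}+n^{1.6}\log C$.*

*(a) Suppose that we are given, in advance, a sequence of $q$ vertex insertions (with their incident edges) and vertex deletions, during which the graph never has more than $n$ vertices. We can find a maximum-weight matching after every update in total time $O((q+n)F)$.*

*(b) In time $O(nF)$ we can find, for all pairs $u\ne v$, the minimum cost of a perfect matching of $G-u-v$, or learn that there is none.*

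*(c) If the undirected graph $G$ has no negative cycle, we can find the minimum cost of a simple path between every two vertices in time $O(nF)$. Negative edges are allowed.*

## 1.4 The approach

We use scaling to solve a few evenly spaced instances of **Pre**. From each of those solutions we advance by Edmonds' method. This gives many independent searches that read the same cost matrix. Together they can afford a data structure that answers weighted nearest-neighbor queries in polynomially less than linear time.

That data structure rests on the central idea of [2], which is to compute only the wanted entries of a thin matrix product. We prove the version that we need, using Schönhage's identity [20] and its tensor powers in the manner of Coppersmith [5]. We pass to min-plus products by Fredman's trick [10] and bucketing as in Matoušek [17]. See [3] for another use of thin products with real weights. We claim no novelty for these tools.

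What remains is to run one search with barely more than $n$ nearest-neighbor operations. Vaidya [21] used weighted nearest neighbors for matching in the plane, where operations are very cheap, and he spent about $n^{1.5}$ time per search. Our operations are only slightly sublinear, so we can afford far fewer of them. In particular, we cannot update the weights of a blossom's vertices each time that the blossom changes status. Chapter 5 shows how to avoid doing so.

# Chapter 2. From sizes to prefixes

## 2.1 Replacing $n$ by $s$

Assume that the edges have been sorted by cost. The following reduction combines two familiar exchange arguments.

**Prop 2-1.** *Let $s=\min(t,\nu(G))$. In time $O(m+s^{2.5}\log(sC))$ we can find a set $H$ of at most $8s$ vertices such that $G[H]$ contains a min-cost matching of $G$ of every size $k\le s$.*

*Proof.* Build a matching greedily, in order of increasing cost, until it has $2t$ edges or the edges run out. It has at most $\min(2t,\nu(G))\le2s$ edges, so its vertex set $Z$ has $|Z|\le4s$.

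For each $z\in Z$, keep the $|Z|$ cheapest edges from $z$ to $V\setminus Z$, or all of them if there are fewer. The kept edges form a bipartite graph with $O(s^2)$ edges. Use *FlowAssign* to find a min-cost matching $A$ of maximum size in that graph. Let $H$ consist of $Z$ and the vertices of $A$.

Fix $k\le s$ and a min-cost matching $M$ of size $k$. We move $M$ into $H$ in three stages, never raising its cost.

First, suppose that an edge $e\in M$ misses $Z$. Then the greedy scan stopped before reaching $e$, so there are $2t$ greedy edges, none dearer than $e$. The other edges of $M$ touch at most $2t-2$ of them. Replace $e$ by an untouched one, and repeat until every edge of $M$ touches $Z$.

Second, let $B$ be the set of edges of $M$ that leave $Z$. If $(z,w)\in B$ was not kept, then one of the $|Z|$ kept edges at $z$ leads to a vertex that $M$ does not cover. Use that edge instead. After repeating this, all edges of $B$ are kept edges.

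Third, suppose that $B$ covers a vertex $w\notin H$. The component of $A\triangle B$ at $w$ is a path $P$ that begins with an edge of $B$. It cannot end in $Z$, since it would then augment $A$. So it ends outside $Z$, with an edge of $A$. Now $A\triangle P$ is a matching of the same size as $A$, whence $c(A\cap P)\le c(B\cap P)$. Replacing $B$ by $B\triangle P$ therefore costs no more. It covers the same vertices of $Z$ and increases $|A\cap B|$. Repeat until no such $w$ remains. □

## 2.2 Adding dummy vertices

We often need a complete graph. To *pad* a graph on $p$ vertices, we give every missing edge the cost $pC+1$. A min-cost perfect matching on any vertex subset then avoids the added edges whenever it can.

Let $h=|H|$. List the vertices of $H$, then dummies $d_1,\dots,d_h$, and then pendants $e_1,\dots,e_h$. Join each $d_i$ at cost zero to $e_i$ and to all of $H$, and pad.

Consider a perfect matching on the first $2h+2k$ vertices that uses no padding. The pendants take $2k$ dummies. The other $h-2k$ dummies take that many vertices of $H$. What is left is a matching of size $k$ in $G[H]$, and every such matching arises in this way. Hence:

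**Prop 2-2.** *One instance of **Pre**, with $3h$ vertices and costs $O(hC)$, yields min-cost matchings of all feasible sizes in $G[H]$.*

# Chapter 3. Edmonds' method

This chapter recalls standard material [8, 12, 15]. The graph is complete from now on.

## 3.1 Blossoms and prices

A single vertex is a *trivial blossom* and is its own *base*. A nontrivial blossom consists of an odd number of disjoint blossoms, its *children*, joined in a cycle by *cycle edges*. The matching pairs off all children but one, along cycle edges that join their bases. The base of the remaining child is the base of the whole. We identify a blossom with its vertex set, and call it *top-level* if no other blossom contains it.

A *state* consists of a matching $M$, a nested family of blossoms that includes all single vertices, and a number $z_B$ for each blossom $B$. The *price* of a vertex is $\pi(v):=\sum_{B\ni v}z_B$. The *slack* of an edge is its cost minus the sum of $z_B$ over the blossoms that it leaves. Equivalently,
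$$\operatorname{slack}(u,v)=c(u,v)-\pi(u)-\pi(v)+2\sum_{B\ni u,v}z_B. \tag{3-1}$$
An edge is *tight* if its slack is zero.

A state is *valid* if all slacks are nonnegative, all matched edges and cycle edges are tight, and $z_B\ge0$ for every nontrivial $B$. It is *optimal* if, in addition, $M$ is perfect. In that case $M$ has exactly one edge leaving each blossom, so it costs $\sum_Bz_B$. Every perfect matching costs at least that much.

We use one result about scaling, translated into this notation.

**Prop 3-2** (Gabow and Tarjan [13]). *For a complete graph on an even number $n$ of vertices with integer costs, an optimal state (an "optimum structured matching") can be found in time $\tilde O(n^{2.5}\log C)$.*

Gabow's earlier scaling algorithm [11] does the same with exponent $2.75$. That would also suffice for a truly subcubic bound when $C$ is polynomially bounded.

## 3.2 One search

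A *search* begins with an optimal state and one or two new unmatched vertices. We give the new vertices prices low enough to keep the state valid. The blossoms of this starting state are *old*. We write $z^0_B$ and $\pi_0(v)$ for the starting values.

The search grows an alternating tree of top-level blossoms, rooted at one new vertex. Blossoms at even depth are *outer*, those at odd depth are *inner*, and those outside the tree are *unlabeled*. A vertex has the status of its top-level blossom.

A clock $\theta$ starts at zero. As it advances, $z_B$ rises at unit rate for outer $B$ and falls at unit rate for inner $B$. The clock pauses for four kinds of step.

- **Grow.** A tight edge joins an outer vertex to a matched unlabeled blossom. That blossom becomes inner and its mate becomes outer.
- **Augment.** A tight edge joins an outer vertex to the second new vertex. We augment and stop.
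- **Shrink.** A tight edge joins two outer blossoms. The cycle that it closes becomes a new outer blossom.
- **Expand.** A nontrivial inner blossom has $z_B=0$. It is replaced by its children. Those on the even path from its entry to its base join the tree, and the others become unlabeled.

Applicable steps may be taken in any order. The state stays valid, and there are $O(n)$ steps. With two new vertices, the search ends in an optimal state. With one, we stop when a single blossom contains every vertex. Until then, completeness ensures that some slack is falling, so another step eventually becomes applicable.

The rules imply three facts.

**F1.** An outer vertex stays outer. From then on $\pi(u)=\theta+a(u)$, for a constant $a(u)$.

**F2.** Every top-level blossom that is not outer is old. For a vertex $v$ that is not outer, $\pi_0(v)-\pi(v)$ is the time that $v$ has spent as an inner vertex.

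**F3.** An old blossom $B$ leaves the family only by being expanded, after it has been inner for exactly $z^0_B$ units of time.

## 3.3 The cost of the steps

Executing the steps, as opposed to finding them, takes $\tilde O(n)$ time in all. We use the following representation.

Number the vertices so that each old blossom is an interval, and keep the non-outer top-level intervals in a search tree. The vertices of such a blossom $B$ have all spent the same time $\Delta_B$ as inner vertices. We maintain $\Delta_B$ and $z_B$ by time stamps.

Each outer blossom is *named* after one of its vertices, and all its vertices carry that name. In a shrink step, the inner blossoms on the cycle first become outer, and then the largest constituent passes its name to the rest. A vertex is thus renamed $O(\log n)$ times.

We find the cycle of a shrink step by climbing alternately from its two ends. Apart from naming, a shrink or expand step takes $\tilde O(1)$ time per child. The final augmentation is one walk through the blossom forest.

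# Chapter 4. Sharing nearest-neighbor queries

## 4.1 Entries of a thin product

**Prop 4-1.** *For all $\beta,\Gamma>0$ there is an integer $K_0\ge2$ with the following property. Let $X$ be an $N\times D$ matrix and $Y$ a $D\times N$ matrix, both with entries in $\{0,1\}$, where $D\ge2$ and $N\ge D^{K_0}$. After $O(N^2/D^\Gamma)$ time for preprocessing, any entry of $XY$ can be found in time $O(D^\beta)$.*

*Proof.* **The identity.** Take seven left variables $x_1,x_2,x_3,p_{11},p_{12},p_{21},p_{22}$ and seven right variables $y_1,y_2,y_3,q_{11},q_{12},q_{21},q_{22}$. Extend $p$ to a $3\times3$ array with third column zero and all column sums zero. Extend $q$ to one with third row zero and all row sums zero.

There are ten *symbols*: the nine pairs $ij$, and $0$. Define
$$\phi_{ij}=x_i+p_{ij},\qquad\psi_{ij}=y_j+q_{ij},\qquad\phi_0=-\sum_ix_i,\qquad\psi_0=\sum_jy_j.$$
In the sum of the ten products, the $xy$ terms cancel. The $xq$ and $py$ terms vanish because of the zero sums. Hence
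$$\sum_\sigma\phi_\sigma\psi_\sigma=\sum_{i,j\le2}p_{ij}q_{ij}. \tag{4-2}$$

**Parameters.** Choose $\eta\in(0,1)$ with $(9e/\eta)^\eta\le4^{\beta/2}$, and set
$$\ell=\lceil\log_4D\rceil,\quad h=\lceil\eta\ell\rceil,\quad R=4^{\lceil(\Gamma+1)/\eta\rceil},\quad L=(9R+1)\ell.$$
Then $L=O(\log D)$ and $R^h\ge D^{\Gamma+1}$. Add zeros to make the inner dimension $4^\ell$.

**The tensor power.** Let $a$ be an integer array indexed by words of length $L$ in the left variables. Suppose that it vanishes except on words with exactly $\ell$ letters of type $p$. For each $\ell$-set $Q$ of positions, the words whose $p$'s occupy $Q$ form a $3^{L-\ell}\times4^\ell$ matrix $A_Q$. Let $b$ be a similar array on the right, giving $4^\ell\times3^{L-\ell}$ matrices $B_Q$.

For a word $w$ of $L$ symbols, put
$$\Phi_w=\sum_u a_u\prod_{r=1}^L(\text{coefficient of }u_r\text{ in }\phi_{w_r}).$$
Define $\Psi_w$ from $b$ and $\psi$ in the same way.

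A *pattern* is a word of symbols and stars. Its *value* is the sum of $\Phi_w\Psi_w$ over all ways of replacing the stars by symbols. Consider the pattern with stars on $Q$ and the pair $i_rj_r$ at each position $r\notin Q$. We claim that its value is the entry of $A_QB_Q$ in row $(i_r)$ and column $(j_r)$.

Indeed, the coefficient of $a_ub_v$ in the value is a product over positions. By (4-2), it vanishes unless, at every position of $Q$, the letters of $u$ and $v$ are a $p$ and a $q$ with equal subscripts. That uses up all $\ell$ such letters. At each remaining position the letters are therefore an $x$ and a $y$, and they must be $x_{i_r}$ and $y_{j_r}$. Each surviving coefficient is $1$, which proves the claim.

**Tiles.** Let $k=\lfloor\binom L\ell^{1/2}\rfloor$ and $N_0=k\,3^{L-\ell}$. With $W:=\binom L\ell9^{L-\ell}$, we have $N_0^2\ge W/4$. Divide $XY$ into $N_0\times N_0$ tiles.

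A tile consists of $k^2$ products, each of a block of $3^{L-\ell}$ rows of $X$ with a block of $3^{L-\ell}$ columns of $Y$. Assign them distinct sets $Q$, by the same rule in every tile. Take the two blocks as $A_Q$ and $B_Q$, and use zero matrices for unassigned sets.

Then $a$ depends only on the rows of the tile, and $b$ only on its columns. All the numbers $\Phi_w$ and $\Psi_w$ can thus be computed directly in time $O(NL\,70^L)$. We choose $K_0$ so that this is $O(N^2/D^\Gamma)$ and $N\ge N_0$. There are then $O(N^2/W)$ tiles.

**Boxes.** A *box* is a pattern in which every $0$ precedes every star. Its *rank* is its number of zeros and stars. The value of a box that has a star is the sum of the ten values obtained by replacing its first star. All ten patterns are boxes. One has the same rank, and nine have rank smaller by one.

For each tile we compute the values of all boxes of rank at most $\ell-h$, in order of their number of stars, and store them in a trie. There are $(\rho+1)\binom L\rho9^{L-\rho}$ boxes of rank $\rho$. For $\rho\le\ell$, lowering $\rho$ by one multiplies $\binom L\rho9^{L-\rho}$ by
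$$\frac{9\rho}{L-\rho+1}\le\frac1R.$$
So we store at most $2(\ell+1)W/R^h$ boxes per tile, at a cost of $O(L)$ each. The total over all tiles is $O(L^2N^2/D^{\Gamma+1})=O(N^2/D^\Gamma)$.

**Queries.** A requested entry is the value of a box of rank $\ell$. Expand first stars recursively, stopping at a box that has no star or has rank $\ell-h$. The value of such a terminal box is either one product $\Phi_w\Psi_w$ or a stored number.

A terminal box is determined by which positions of $Q$ received pairs, and by those pairs. The number of terminal boxes is therefore at most
$$\sum_{d\le h}\binom\ell d9^d\le(9e\ell/h)^h=O(D^{\beta/2}).$$
Each takes $O(L)$ time. All integers involved have $O(\log D)$ bits. □

## 4.2 Entries of a thin min-plus product

**Prop 4-3.** *There is an integer $K\ge32$ with the following property. Let $g\ge2$ and $N=g^K$, and let $A$ and $B$ be $N\times g$ and $g\times N$ matrices over $\mathbb R\cup\{\infty\}$. After $\tilde O(N^2/g^4)$ time for preprocessing, we can find, for any $(x,j)$, an index $y$ minimizing $A[x,y]+B[y,j]$ in time $\tilde O(\sqrt g)$.*

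*Proof.* Treat $\infty$ as a formal number larger than all reals, so that differences make sense. For fixed $(x,j)$, write $y\prec y'$ if $y$ gives the smaller sum, with ties going to the smaller index. For $y<y'$,
$$y\prec y'\iff A[x,y]-A[x,y']\le B[y',j]-B[y,j].$$
For each such pair of indices, sort the $N$ left sides together with the $N$ right sides, placing left sides first in a tie. Cut the list into $P=g^7$ buckets of size $2N/P$.

Call $(x,j)$ *exceptional* if $x$ and $j$ share a bucket in one of these lists. There are $O(g^2N^2/P)$ such coincidences. We answer all exceptional queries by brute force and store the answers in a search tree. This takes time $\tilde O(g^3N^2/P)=\tilde O(N^2/g^4)$.

For any other $(x,j)$, each comparison is decided by the two bucket numbers. Its indicator is thus an inner product of two $0/1$ vectors of length $P$, one depending only on $x$ and the other only on $j$. A product of two indicators is such an inner product of length $P^2$.

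For an index $z$ and an interval $I$ of indices, define
$$\alpha(z,I)=\#\{y\in I:y\prec z\},\qquad\gamma(z,I)=\#\{(y',y):y\in I,\ y'\prec y\prec z\}.$$
At nonexceptional positions, each of these at most $2g^3$ functions of $(x,j)$ is given by a product of $0/1$ matrices with inner dimension $D=g^2P^2=g^{16}$. Apply Prop 4-1 to each, with $\beta=1/32$, $\Gamma=1/2$ and $K=16K_0$. Building and preprocessing these matrices fits within the claimed time, and each count can then be found in time $O(\sqrt g)$.

To answer a query, start from any index $z$. Suppose that it has $k>0$ predecessors. Their ranks in the order $\prec$ are $0,\dots,k-1$, and $\gamma(z,I)/\alpha(z,I)$ is the average rank of those in $I$. Starting from the whole range, repeatedly halve $I$, keeping a half that contains a predecessor and whose average is no larger. We end at an index with at most $(k-1)/2$ predecessors. Repeating this finds the minimum after $O(\log^2g)$ counts. □

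## 4.3 Serving many clients

Fix one $n\times n$ cost matrix $c$. A *client* is a program that keeps sets of vertices, each member $v$ carrying a weight $w(v)$. A *set operation* does one of four things:

- creates an empty set;
- inserts a weighted vertex into a set;
- deletes a vertex from a set;
- given $u$, finds a member $v$ of a set that minimizes $c(u,v)+w(v)$.

A client may choose each operation after seeing the answers to its earlier ones.

**Prop 4-4.** *Let $N=g^K\le n$, and let $N$ independent clients each perform at most $q$ set operations, where $n\le q\le gn$. Then all these operations can be served in total time $\tilde O(Nq\,n/\sqrt g)$.*

*Proof.* Store the sets in search trees, and split the vertices into fixed groups of size $g$. We work in rounds. In each round, every client in turn performs its next $\lceil n/g^2\rceil$ operations.

At the start of a round, call a set *large* if it has more than $n/g$ members. A client has at most $g^2$ large sets. We apply Prop 4-3 once for each $i\le g^2$, each group, and each block of $N$ rows of $c$. The matrix $A$ holds the costs from those rows to that group. Column $j$ of $B$ holds the weights in the $i$-th large set of client $j$, with $\infty$ for absent vertices. The time is
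$$\tilde O\Bigl(g^2\cdot\frac ng\cdot\frac nN\cdot\frac{N^2}{g^4}\Bigr)=\tilde O(Nn^2/g^3).$$
There are $O(qg^2/n)$ rounds, so all preprocessing takes time $\tilde O(Nqn/g)$.

A query to a set that is not large is answered by scanning its $O(n/g)$ members. For a large set, we scan each group in which the set has changed during this round. There are $O(n/g^2)$ such groups, of size $g$. Every other group takes one query to Prop 4-3. A set operation thus costs $\tilde O(n/\sqrt g)$. □

Our clients need closest pairs as well as nearest neighbors. A *pair structure* holds two disjoint weighted vertex sets, its *rows* and its *columns*. It reports a row $u$ and a column $v$ minimizing $w(u)+c(u,v)+w(v)$.

Eppstein [9] proved the following for an arbitrary function on pairs. If dynamic nearest-neighbor searching in both directions takes time $T$ per operation, then a minimizing pair can be maintained in amortized time $O(T\log^2n)$ per insertion or deletion. His reduction uses the nearest-neighbor structure as a black box. Since $c$ is symmetric, we obtain:

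**Prop 4-5.** *An update to a pair structure takes, amortized, $\tilde O(1)$ set operations and $\tilde O(1)$ other time.*

# Chapter 5. Introducing *LazySearch*

*LazySearch* is a client that carries out one search of Section 3.2. It has a parameter $\tau$ with $1\le\tau\le\sqrt n$. By Section 3.3, its only difficulty is to find the next step.

## 5.1 Finding expand and shrink steps

For expand steps, we keep the nontrivial inner blossoms in a heap, keyed by the time at which $z_B$ reaches zero.

By **F1**, an edge between different outer blossoms has slack $c(u,v)-a(u)-a(v)-2\theta$. We keep one pair structure for each bit position in the names of Section 3.3. An outer vertex $u$, with weight $-a(u)$, is a row or a column according to that bit of its name.

Two outer vertices lie on opposite sides of some structure exactly when their blossoms differ. So the best of the $O(\log n)$ reported pairs gives the next shrink step. Naming and renaming cause $O(n\log^2n)$ updates in all.

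## 5.2 Cells and ceilings

For an outer vertex $u$ and a non-outer vertex $v$, put $\kappa(u,v):=c(u,v)-a(u)$. This number does not change with time, and
$$\operatorname{slack}(u,v)=\kappa(u,v)-\theta-\pi(v). \tag{5-1}$$

The obvious way to find grow steps is to keep the unlabeled vertices as the columns of a pair structure. But a vertex deep inside nested blossoms can alternate many times between unlabeled and inner. This could cause on the order of $n^2$ updates. We therefore work with an upper bound on the price that ignores the small blossoms.

Call an old blossom *big* if it has more than $n/\tau$ vertices. The *cell* of $v$ is the largest old blossom containing $v$ that is not big. For a non-outer vertex $v$, define the *ceiling*
$$\bar\pi(v):=\pi_0(v)-(\text{total time that big blossoms containing }v\text{ have spent as inner blossoms}).$$
By **F2**, $\pi(v)\le\bar\pi(v)$. Only one blossom containing $v$ is top-level at a time, so $\theta+\bar\pi(v)$ never decreases.

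Validity tells us that a newly outer vertex $u$ has $\kappa(u,v)\ge\theta+\pi(v)$. Outside the cell of $v$, the same holds with the ceiling in place of the price.

**Prop 5-2.** *Suppose that $u$ becomes outer at time $\theta$, in a step after which $v$ is still not outer. If $u$ is not in the cell of $v$, then $\kappa(u,v)\ge\theta+\bar\pi(v)$ at that time.*

*Proof.* Let $Z$ be the sum of $z^0_B$ over the old blossoms that contain both $u$ and $v$. Each such blossom strictly contains the cell of $v$, so it is big. Each has also been expanded, because $u$ and $v$ now lie in different top-level blossoms. By **F3**, these blossoms have together been inner for $Z$ units of time.

The price of $u$ has not risen before this moment. Hence
$$\pi(u)\le\pi_0(u)-Z\qquad\text{and}\qquad\bar\pi(v)\le\pi_0(v)-Z.$$
The starting state was valid, so (3-1) gives
$$c(u,v)\ge\pi_0(u)+\pi_0(v)-2Z\ge\pi(u)+\bar\pi(v).$$
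Substituting $\pi(u)=\theta+a(u)$ finishes the proof. □

## 5.3 Alarms

Every non-outer vertex is either *open* or *closed*. All start open. An *alarm* is due at an open vertex $v$ when
$$\min_{u\text{ outer}}\kappa(u,v)\le\theta+\bar\pi(v).$$
We then record this minimum as $\mathit{best}(v)$, together with an edge attaining it, and close $v$ for good.

In addition, whenever a vertex $u$ becomes outer, we scan its cell. For each closed vertex $v$ there, we replace $\mathit{best}(v)$ by $\kappa(u,v)$ if that is smaller.

**Prop 5-3.** *Every closed vertex $v$ has $\mathit{best}(v)=\min_{u\text{ outer}}\kappa(u,v)$. If no alarm is due at an open vertex $v$, then every edge from an outer vertex to $v$ has positive slack.*

*Proof.* The first claim holds when $v$ is closed. At that moment $\mathit{best}(v)\le\theta+\bar\pi(v)$. This inequality persists, since its left side never rises and its right side never falls. Now let $u$ become outer later. If $u$ is in the cell of $v$, the scan accounts for it. If not, Prop 5-2 gives $\kappa(u,v)\ge\mathit{best}(v)$.

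The second claim follows from (5-1) and $\pi(v)\le\bar\pi(v)$. □

So if we handle alarms as they fall due, we need look for grow and augment steps only at closed vertices. We keep the numbers $\mathit{best}(v)-\pi_0(v)$ in a range-minimum tree, with $\infty$ for open vertices. For an unlabeled blossom $B$, the first edge from an outer vertex to a closed vertex of $B$ becomes tight at time
$$\Delta_B+\min_{v\in B}\bigl(\mathit{best}(v)-\pi_0(v)\bigr).$$
We keep the unlabeled blossoms in a heap with these keys. A change to one $\mathit{best}(v)$, or to the status of one blossom, costs $O(\log n)$ time.

## 5.4 Finding the alarms

Call a big blossom a *leaf* if none of its children is big. The leaves are disjoint, so there are fewer than $\tau$ of them. For a leaf $\Lambda$, let $d_\Lambda$ be the total time that old blossoms containing $\Lambda$ have spent as inner blossoms.

If $v$ lies in some big blossom, let $B(v)$ be the smallest one, and choose a leaf $\Lambda(v)\subseteq B(v)$. Until $B(v)$ is expanded, no blossom strictly inside it has been top-level. During that period,
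$$\bar\pi(v)=\pi_0(v)-d_{\Lambda(v)}.$$
Afterward $\bar\pi(v)$ is constant. It is constant from the start if $v$ lies in no big blossom.

We keep one pair structure for each leaf, and one more for constant ceilings. In all of them, the rows are the outer vertices $u$, with weights $-a(u)$. The columns are as follows.

- The structure of a leaf $\Lambda$ holds the open vertices $v$ with $\Lambda(v)=\Lambda$ whose $B(v)$ is unexpanded, with weights $-\pi_0(v)$. An alarm is due there when the minimum is at most $\theta-d_\Lambda$.
- The remaining structure holds the other open vertices, with weights $-\bar\pi(v)$. An alarm is due there when the minimum is at most $\theta$.

If $(u,v)$ is the reported pair, then $u$ minimizes $\kappa(\cdot,v)$ over all outer vertices, as the alarm requires. A column moves to another structure at most once, when $B(v)$ is expanded. It is deleted when it is closed or becomes outer.

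Between steps, each threshold $\theta-d_\Lambda$ has slope $0$ or $1$. The slope is $0$ exactly when an inner blossom contains $\Lambda$. We can therefore update the thresholds and compute the next alarm time in $\tilde O(\tau)$ time.

```
LazySearch
    make the root outer;
    until the search has ended do
        if an alarm is due at some v then record best(v) and close v
        elif a step is applicable then execute it and update the structures
        else advance θ to the next alarm or step
        fi;
    od;
```
*Figure 5.1: The main loop of* LazySearch

**Prop 5-4.** *LazySearch carries out a search correctly, using $\tilde O(n\tau)$ set operations and $\tilde O(n^2/\tau)$ other time.*

*Proof.* A slack can fall only on an edge from an outer blossom to an unlabeled one or to another outer one. By Section 5.1 and Prop 5-3, the clock never passes the time at which such an edge becomes tight. Nor does it pass the time of an expand step. Each step executed is thus a legal step of Section 3.2, and none is missed.

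There are $O(n)$ steps and at most $n$ alarms. The structures of Section 5.4 receive $O(n\tau)$ row insertions and $O(n)$ column updates. Those of Section 5.1 receive $\tilde O(n)$ updates. Prop 4-5 gives the count of set operations.

Each vertex scans its cell at most once, for a total time of $\tilde O(n^2/\tau)$. All remaining work takes time $\tilde O(n\tau)$, which is no larger. □

# Chapter 6. Analyzing the performance

## 6.1 A batch of searches

Fix a complete graph on $n$ vertices, and set
$$g=\lfloor n^{1/(20K)}\rfloor,\qquad N=g^K\le n^{1/20},\qquad\tau=g^{1/4},\qquad\delta=\frac1{81K}.$$
We may assume that $n$ exceeds any fixed constant, since small instances can be solved directly.

**Prop 6-1.** *Any $N$ searches, each in an induced subgraph of this graph and each starting from its own given optimal state, can be carried out in total time $O(Nn^{2-\delta})$. This holds for arbitrary real costs.*

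*Proof.* Run $N$ copies of *LazySearch* as the clients of Prop 4-4. Each uses $\tilde O(n\tau)\le gn$ set operations. The time per client is
$$\tilde O\Bigl(n\tau\cdot\frac n{\sqrt g}+\frac{n^2}\tau\Bigr)=\tilde O(n^2/g^{1/4})=O(n^{2-\delta}).\qquad□$$

## 6.2 All prefixes and all sizes

**Prop 6-2.** *For integer costs of magnitude at most $C$, problem **Pre** can be solved in time $O(n^{3-\delta}+n^{2.6}\log C)$.*

*Proof.* Divide the even prefixes into $N$ runs of $O(n/N)$ consecutive prefixes. Use Prop 3-2 to find an optimal state for the first prefix of each run. This takes time $\tilde O(Nn^{2.5}\log C)=O(n^{2.6}\log C)$.

One search, with two new vertices, leads from an optimal state for a prefix to one for the next prefix. So one batch of searches advances all the runs, and $O(n/N)$ batches finish them. By Prop 6-1, this takes time $O(n^{3-\delta})$. □

*Proof of Theorem 1-1.* Sort the edges once. For $t=1,2,4,\dots$, apply Props 2-1, 2-2 and 6-2, and report the sizes up to $t$ that have not yet been reported. If $G[H]$ has no matching of size $t$, then $\nu(G)<t$ and we have finished.

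Size $s$ is reported in a pass with $t<2s$. A pass takes time $O(m+t^{3-\delta}+t^{2.6}\log(tC))$. Summing over the passes gives the stated bound. □

## 6.3 The other consequences

*Proof of Theorem 1-2(a).* Process the updates in windows of $n$, building one instance of **Pre** for each window. List the vertices present at the start, followed by a *filler* if their number is odd. For an insertion, append the new vertex and a filler. For the deletion of $v$, append a pendant and a filler. A vertex that is inserted again gets a fresh copy.

An edge of weight $w$ gets cost $-\max(w,0)$. Every other pair among the real vertices and fillers gets cost zero. Each pendant is joined at cost zero to its deleted vertex. Pad the result.

In each relevant prefix, the pendants take the deleted vertices. A min-cost perfect matching on the rest, with its zero-cost edges dropped, is a maximum-weight matching of the current graph. The instance has $O(n)$ vertices, so Prop 6-2 applies. □

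*Proof of Theorem 1-2(b).* We may assume that $n$ is even. For each $u\in V$, add a pendant $u^*$ joined to $u$ at cost zero, and pad. Find one optimal state on $V$ by Prop 3-2. For each $u$, run a search from that state with $u^*$ as the only new vertex. These $n$ searches form $O(n/N)$ batches.

The search for $u$ ends with one blossom containing all of $V+u^*$. Fix $v\in V-u$. By induction on the nesting, the cycle edges contain a perfect matching of $V+u^*-v$ with exactly one edge leaving each blossom that misses $v$, and none leaving a blossom that contains $v$. Its edges are tight, so its cost is
$$\sum_{B\not\ni v}z_B=\sum_Bz_B-\pi(v).$$
Validity shows that no perfect matching of $V+u^*-v$ is cheaper. This value is the answer for $G-u-v$, unless it is so large that it involves padding, in which case $G-u-v$ has no perfect matching. □

*Proof of Theorem 1-2(c).* We use a reduction of Cygan, Gabow and Sankowski [6]. Replace each vertex $v$ by two copies joined at cost zero. For a nonnegative edge $(u,v)$, join both copies of $u$ to both copies of $v$ at cost $c(u,v)$. For a negative edge $e=(u,v)$, add vertices $e_1$ and $e_2$ joined at cost zero. Join $e_1$ to both copies of $u$ at cost $c(e)$, and $e_2$ to both copies of $v$ at cost zero. The negative edges form a forest, so the new graph has $O(n)$ vertices.

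Delete one copy of $u$ and one of $v$. A perfect matching of the rest selects a simple path from $u$ to $v$, together with some cycles and doubled nonnegative edges. These extras have nonnegative cost, and every simple path can be selected without any. So part (b) gives all the distances. □

# Chapter 7. Closing remarks

## 7.1 What the bound does not give

The $\delta$ that our proof yields is minuscule, and we have not tried to optimize it. The algorithm is of no practical use. It beats the classical bounds only on dense inputs, and we do not obtain a bound of the form $O(ms^{1-\delta})$ for sparse graphs.

Theorem 1-2(a) needs the updates in advance, because the saving comes from working at many points of the sequence at once.

## 7.2 Real costs

Integrality is used only in the calls to scaling algorithms, in Props 2-1 and 3-2. Suppose that one optimal state could be found for real costs in time $O(n^{3-\epsilon})$. Taking $N\le n^{\epsilon/2}$ in Chapter 6 would then solve **Pre** for real costs in truly subcubic time. We do not know such an algorithm for general graphs.

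# Appendix A. Why all sizes are harder than one

The following reduction resembles those of Abboud and Vassilevska Williams for dynamic weighted matching [1].

**Prop A-1.** *Finding the minimum weight of a triangle in a complete tripartite graph, with parts of size $n$ and integer weights of magnitude at most $C$, reduces in time $O(n^2)$ to finding the minimum matching costs of all sizes in a bipartite graph with $8n$ vertices and costs $O(n^2C)$.*

*Proof.* Call the parts $A$, $B$ and $D$. We create vertices in pairs, listing the left vertex of each pair first.

Begin with a pair $(b',b)$ for each $b\in B$ and a pair $(d',d)$ for each $d\in D$, each joined at cost zero. Join $b'$ to $d$ at cost $w(b,d)$. Then, for each $a\in A$ in turn, create the pairs $(a,a')$ and $(\bar a,\bar a')$. Join $a$ to each $b$ at cost $w(a,b)$, and each $d'$ to $a'$ at cost $w(d,a)$. Join $\bar a$ only to $a'$, and $\bar a'$ only to $a$, at cost zero.

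Consider a perfect matching on the first $k$ pairs, where the last of them is $(a,a')$. The barred vertices take all earlier copies of vertices of $A$. So the matching consists of edges $(a,b)$, $(b',d)$ and $(d',a')$ for some $b$ and $d$, together with zero-cost edges. Its least possible cost is that of the lightest triangle through $a$.

Now add $(i+j)\Omega$ to the cost of each edge from the $i$-th left vertex to the $j$-th right vertex, where $\Omega=8nC+1$. The original costs of two matchings differ by less than $\Omega$. A min-cost matching of size $k$ must therefore use exactly the first $k$ pairs. Subtracting $k(k+1)\Omega$ from its cost gives the lightest triangle through $a$. □

An incremental algorithm with the weight-scaling bound $O(m\sqrt s\log(sC))$ of [14, 18] would thus find minimum-weight triangles in time $O(n^{2.5}\log(nC))$.
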